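# A Ball and a Few Exceptions: Mapping Network Failures to Within ε Bits under Regular Euclidean Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

After a localized disaster, nodes fail with a probability that decays with their distance from an unknown source, and only some failures are observed. The GraphStateInf problem of Adhikari, Rangudu, Prakash and Vullikanti asks for the failure set of minimum description length. Their algorithm comes within $\log n$ bits of it and makes no use of geography. We ask what shape a good solution has.

Suppose the nodes lie in a Euclidean space of fixed dimension and the decay law satisfies a fixed regularity bound, as linear, Gaussian, exponential and power laws do. We prove that the probes together with some ball, corrected at $O(\log^2(2/\varepsilon))$ nodes, cost at most $\varepsilon$ bits more than the optimum. This gives a polynomial-time additive approximation scheme. In the plane with linear decay, $\Omega(\log(1/\varepsilon))$ corrections can be necessary, and balls centered at nodes can lose $(1/3-o(1))\log n$ bits. The proof also gives an approximation scheme for the most probable assignment of a mixture of arbitrarily many Bernoulli product distributions whose probability matrix has constant rank.

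## 1 Introduction

An earthquake or a storm damages an infrastructure network mostly near its source [2]. An operator who has seen a sample of the failed nodes would like to map the rest. Adhikari et al. [1] formulate this task through the Minimum Description Length (MDL) principle. Their cost averages over the unknown source, or *seed*. Their algorithm GraphMap tries one seed at a time and loses at most $\log n$ bits on $n$ nodes.

Geography motivates this model, but the guarantee treats the failure probabilities as an arbitrary table. At that level of generality a logarithmic loss is to be expected. The most probable assignment of a mixture of $n$ product distributions is NP-hard to approximate within a factor $n^c$ for any $c<1$ [4].

When the seed is known and probabilities decrease with distance, the best guess for the missing failures is a ball around it. *Does a ball remain a good guess once the seed has been averaged out?* The averaged cost mixes up to $n$ nonlinear footprints, so there is no immediate reason why it should. We show that it does, after a number of corrections independent of $n$.

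Our contributions are as follows.

1. For Euclidean distance in fixed dimension and a fixed regular decay law, a ball with $O(\log^2(2/\varepsilon))$ exceptional nodes is within $\varepsilon$ bits of the optimum, for every prior and every set of probes (Theorem 3.1). The resulting algorithm, BallMap, runs in time $n^{O(\log^2(2/\varepsilon))}$. It reaches any constant error in polynomial time, and error $1/\mathrm{poly}(n)$ in quasi-polynomial time.

2. Both the free center and the exceptions are needed, already for linear decay in the plane. Every ball centered at a node, and hence GraphMap, can lose $(1/3-o(1))\log n$ bits (Theorem 4.1). Error $\varepsilon$ can require $\Omega(\log(1/\varepsilon))$ exceptions (Theorem 4.2).

3. The most probable assignment of a mixture of Bernoulli product distributions has a polynomial-time approximation scheme whenever the probability matrix has constant rank (Corollary 3.1). The earlier scheme for such mixtures [5] needs a constant number of components.

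These are theoretical results, and the exponent in the running time is large. They do not cover the Manhattan distance used for the synthetic grid in [1].

Section 2 sets up the problem, and Section 3 gives the algorithm and its analysis. Section 4 contains the lower bounds. Sections 5 and 6 discuss related work and open questions.

## 2 Problem Formulation

### 2.1 Failure Model and Probes

We use the model of [1]. Let $V$ be a set of $n$ nodes. A seed $s$ is drawn from a prior $p$, whose support we call $S$. Each node $v$ then fails independently with probability $F(v\mid s)$. The failure set is $I$ with probability

$$P(I)=\sum_{s\in S}p(s)P(I\mid s),\qquad P(I\mid s)=\prod_{v\in I}F(v\mid s)\prod_{v\notin I}\bigl(1-F(v\mid s)\bigr).$$

Each failure is observed with probability $\gamma\in(0,1)$. The observed set $\mathcal Q$ consists of the *probes*, and we write $U=V\setminus\mathcal Q$.

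### 2.2 MDL Cost

GraphStateInf asks for a set $I\supseteq\mathcal Q$ minimizing

$$\mathcal L(I)=-\log P(I)-\log\binom{|I|}{|\mathcal Q|}-2|\mathcal Q|\log\gamma-2(|I|-|\mathcal Q|)\log(1-\gamma).$$

Here $\log$ has base 2. We assume that the minimum, $\mathrm{OPT}$, is finite. All terms after the first depend on $I$ only through its size.

### 2.3 Decay Laws

A *link* is a continuous nondecreasing function $\psi:\mathbb R\to[0,1]$. Its log-odds function is $\theta=\ln(\psi/(1-\psi))$. For $K\ge1$, the link is **$K$-regular** if the interval $\{0<\psi<1\}$ is nonempty and, on that interval, $\theta'$ exists, is positive, and $1/\theta'$ is $K$-Lipschitz. Regularity is preserved by shifting the argument or multiplying it by a positive constant.

An **$(r,K)$-instance** has vectors $a_s,b_v\in\mathbb R^r$ and $K$-regular links $\psi_s$ such that

$$F(v\mid s)=\psi_s(\langle a_s,b_v\rangle).$$

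A **geographic instance** has nodes at points of $\mathbb R^d$, possibly repeated, and $F(v\mid s)$ is a $K$-regular link applied to $-\delta^2$, where $\delta=|s-v|$ is Euclidean distance. It is a $(d+1,K)$-instance with $a_s=(2s,-1)$ and $b_v=(v,|v|^2)$.

The usual laws qualify. Extend each link by 1 on positive arguments, and differentiate the third column with respect to $\delta^2$ to check $K$.

| Law | $F(v\mid s)$ | $1/\theta'$ | $K$ |
|---|---|---|---|
| Linear | $\max(0,1-\delta)$ | $2\delta^2(1-\delta)$ | $2$ |
| Gaussian | $e^{-\delta^2}$ | $1-e^{-\delta^2}$ | $1$ |
| Exponential | $e^{-\delta}$ | $2\delta(1-e^{-\delta})$ | $2$ |
| Power, $\alpha>0$ | $1/(1+\delta^\alpha)$ | $2\delta^2/\alpha$ | $\max(1,2/\alpha)$ |

The linear law is equation (4.11) of [1] with Euclidean distance. Each seed may have its own law and its own unit of length.

### 2.4 Our Formal Question

Call $c\in\mathbb R^r$ *generic* if $\langle c,b_u\rangle\ne\langle c,b_v\rangle$ whenever $b_u\neq b_v$. A generic vector *ranks* $U$ by decreasing $\langle c,b_v\rangle$, with identical vectors ordered by index. A *prefix* is an initial segment of such a ranking.

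In a geographic instance, a generic $c=(2x,-1)$ ranks nodes by distance from $x$. We call its prefixes *balls*. The center $x$ need not be a node.

**Question.** *How many nodes of a ball, or more generally a prefix, must be added or removed to obtain a set $J$ with $\mathcal L(\mathcal Q\cup J)\le\mathrm{OPT}+\varepsilon$?*

## 3 Proposed Method

### 3.1 Algorithm BallMap

GraphMap examines one ranking per seed. BallMap examines all rankings and allows $t$ exceptions, where $t$ is given by Theorem 3.1.

> **Algorithm 1: BallMap**
>
> **Input:** An $(r,K)$-instance with its vectors $b_v$, and $\varepsilon\in(0,1]$
>
> **Output:** A failure set of cost at most $\mathrm{OPT}+\varepsilon$
>
> 1. List all rankings of $U$ induced by generic vectors.
> 2. For each prefix $J_0$ of each ranking, list all $J\subseteq U$ with $|J\triangle J_0|\le t$.
> 3. Return the set $\mathcal Q\cup J$ of least cost among those listed.

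**Theorem 3.1.** *For $r,K\ge1$ and $0<\varepsilon\le1$ there is*

$$t=O\bigl(K^3r^{11}\log^2(2Kr/\varepsilon)\bigr)$$

*with the following property. Every $(r,K)$-instance has a prefix $J_0$ and a set $J\subseteq U$ such that*

$$|J\triangle J_0|\le t\qquad\text{and}\qquad \mathcal L(\mathcal Q\cup J)\le\mathrm{OPT}+\varepsilon.$$

*In a geographic instance, $J_0$ can be taken to be a ball.*

We linearize each seed's log-odds at a reference point. Averaging these linear functions over the seeds gives a ranking. Suppose this ranking disagreed with the optimum on many nodes of comparable influence. By convexity of the exponential, exchanging a suitable group of them would gain more than the linearization loses, contradicting optimality. So there are few disagreements at each scale of influence, and only logarithmically many scales matter.

For this to work, the reference point must lie among the misranked nodes, which themselves depend on it. We obtain it from a fixed point theorem.

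### 3.2 Preliminaries

**Removing infinite log-odds.** It suffices to treat links with values in $(0,1)$. For a general regular link, $g=1/\theta'$ tends to zero at each finite endpoint of its interval, because $\theta$ is unbounded there. Extending $g$ by zero therefore keeps it $K$-Lipschitz. Replace $g$ by $\max(g,\eta)$, keeping $\theta$ fixed at one interior point. The resulting links are $K$-regular, take values in $(0,1)$, and converge pointwise to the original as $\eta\to0$.

Hence $2^{-\mathcal L(I)}$ converges for each $I$. There are finitely many pairs $(J_0,J)$, and the prefixes do not depend on the links. One pair works along a sequence $\eta\to0$, and so it works in the limit.

**Exchanges.** Fix an optimum $I^*$, and put $A=I^*\setminus\mathcal Q$ and $B=U\setminus A$. If either set is empty, then $A$ is a prefix of every ranking, so assume that neither is. Let

$$\mu(s)=p(s)P(I^*\mid s)/P(I^*),$$

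and write $\mathbb E$ for expectation over $s\sim\mu$.

A *swap* is a pair $e=(u,v)\in A\times B$. An *exchange* $M$ is a set of disjoint swaps. Define

$$x_e(s)=\theta_s(\langle a_s,b_v\rangle)-\theta_s(\langle a_s,b_u\rangle),\qquad X_M=\sum_{e\in M}x_e.$$

Let $I_M$ be obtained from $I^*$ by replacing $u$ with $v$ for every swap in $M$. It has the same size as $I^*$, so

$$\mathbb E\,e^{X_M}=P(I_M)/P(I^*)\le1.\tag{3.1}$$

**Standard tools.** We use three known facts.

- *Spanners* [3]. A nonempty compact subset of $\mathbb R^r$ contains at most $r$ vectors of which every member is a linear combination with coefficients in $[-1,1]$. A basis of maximum volume in its span has this property.
- *Centerpoints* [13]. For a finite weighted set in $\mathbb R^r$, there is a point such that every closed halfspace containing it carries at least a $1/(r+1)$ fraction of the weight.
- *Kakutani's theorem* [8]. A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

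We also use the function $\phi(x)=x^2/(2+|x|)$. It is even, convex and 1-Lipschitz, and $\phi(x)/|x|$ increases with $|x|$. It satisfies $\phi(qx)\le q^2\phi(x)$ for $q\ge1$, and

$$\max\bigl(|x|-2,\ \tfrac13\min(x^2,|x|)\bigr)\le\phi(x)\le|x|,\qquad e^x\ge1+x+\phi(x).\tag{3.2}$$

For $x=-a<0$, the last inequality is the elementary bound $e^{-a}\ge(2-a)/(2+a)$.

### 3.3 Choosing the Reference Point

Fix a parameter $C\ge48r^2$. Given a point $b_0\in\mathbb R^r$ and seed weights $\beta\in[0,1]^S$, define

$$\xi_s=\theta_s'(\langle a_s,b_0\rangle)\,a_s,\qquad \ell_w(s)=\langle\xi_s,b_w-b_0\rangle,\qquad \|b\|=\mathbb E\bigl[\beta|\langle\xi,b\rangle|\bigr].$$

Thus $\ell_w$ is the linearized log-odds of node $w$ relative to $b_0$, and $\|\cdot\|$ is a seminorm. The weights $\beta$ will damp rare seeds with very large slopes. For node weights $z$, we write $z(Z)=\sum_{w\in Z}z_w$.

**Lemma 3.1.** *There are $b_0$, $\beta$, a prefix $J_0$ of size $|A|$, node weights $z\in[0,1]^U$, and $m\geq0$ such that:*

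*(a) $\mu(\beta<1)\le r/C$, and $\beta_s|\langle\xi_s,b\rangle|\le C\|b\|$ for all $s$ and $b$.*

*(b) $z=1$ on $A\triangle J_0$, and $z(A),z(B)\in[m,2m]$.*

*(c) $\mathbb E[\beta\ell_v]\ge\mathbb E[\beta\ell_u]$ for all $u\in A$ and $v\in B$ in the support of $z$.*

*(d) For every $s$, both $\{u\in A:\ell_u(s)\ge0\}$ and $\{u\in A:\ell_u(s)\le0\}$ have $z$-weight at least $m/(r+1)$.*

*In a geographic instance, $J_0$ is a ball.*

*Proof.* Fix $\eta>0$. Consider triples $(b_0,\beta,y)$ with $b_0\in\operatorname{conv}\{b_w:w\in U\}$, $\beta\in[0,1]^S$, and $y$ in the polytope

$$\mathcal P=\{y\in[0,1]^U:y(A)=y(B)\}.$$

For such a triple, put $c=\mathbb E[\beta\xi]$, and let $\|\cdot\|_*$ be dual to the norm $\|b\|+\eta|b|$. Map the triple to all $(b_0',\beta',y')$ in the same domain that satisfy the following conditions.

- The point $b_0'$ is a centerpoint of the vectors $b_u$, $u\in A$, with weights $y_u$.
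- For each seed, $\beta_s'=C/\max(C,\|\xi_s\|_*)$.
- The vector $y'$ maximizes $\sum_{v\in B}y'_v(\langle c,b_v\rangle+\eta)-\sum_{u\in A}y'_u\langle c,b_u\rangle$ over $\mathcal P$.

The first condition says that $b_0'\in\operatorname{conv}\{b_u:u\in Z\}$ for every $Z\subseteq A$ with $y(Z)>\frac r{r+1}y(A)$. It therefore has a closed graph and nonempty convex values. The second is a continuous map, and the third maximizes a continuously varying linear function. Kakutani's theorem gives a fixed point.

At this fixed point, $\beta_s\|\xi_s\|_*\le C$, with equality when $\beta_s<1$. Let $q_1,\dots,q_r$ be a spanner of the unit ball of $\|b\|+\eta|b|$. Then

$$C\mu(\beta<1)\le\mathbb E[\beta\|\xi\|_*]\le\sum_i\mathbb E\bigl[\beta|\langle\xi,q_i\rangle|\bigr]\le r.$$

This proves (a) with $\|b\|+\eta|b|$ in place of $\|b\|$.

Choose a generic vector so close to $c$ that it preserves all strict comparisons made by $c$. Let $J_0$ be its prefix of size $|A|$. In a geographic instance the last coordinate of $c$ is negative, so we may arrange that $J_0$ is a ball.

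List $A$ from last to first in this ranking as $u_1,u_2,\dots$, and list $B$ from first to last as $v_1,v_2,\dots$. Then $A\triangle J_0=\{u_i,v_i:i\le f\}$ for some $f$. The numbers

$$\Delta_i=\langle c,b_{v_i}-b_{u_i}\rangle+\eta$$

are nonincreasing, and they are positive for $i\le f$. As a function of $y(A)$, the best value of the objective over $\mathcal P$ has slope $\Delta_i$ on $[i-1,i]$. Hence $m:=y(A)\ge f$.

Let $z$ be the pointwise maximum of $y$ and the indicator of $A\triangle J_0$. Properties (b) and (d) follow.

If $m=0$, then (c) is vacuous. Otherwise $\Delta_{\lceil m\rceil}\ge0$. By optimality of $y$, and since $f\le m$, nodes of $A$ in the support of $z$ have $c$-score at most that of $u_{\lceil m\rceil}$. Those of $B$ have score at least that of $v_{\lceil m\rceil}$. Thus (c) holds up to an additive $\eta$.

Finally let $\eta\to0$. Pass to a subsequence on which the ranking and the set $\{\beta<1\}$ are constant and the triples converge. The limit satisfies (a)–(d). ∎

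We keep these objects fixed from now on. For a swap $e=(u,v)$ and an exchange $M$, put $\ell_e=\ell_v-\ell_u$ and $Y_M=\sum_{e\in M}\ell_e$. Regularity and a change of variable give

$$x_e(s)=\int_{\ell_u(s)}^{\ell_v(s)}\frac{d\tau}{g_s(\tau)},\qquad g_s(\tau)>0,\quad |g_s(\tau)-1|\le K|\tau|.\tag{3.3}$$

Explicitly, $g_s(\tau)=\omega/\theta_s'(\langle a_s,b_0\rangle+\tau/\omega)$, where $\omega=\theta_s'(\langle a_s,b_0\rangle)$.

Convexity gives $\phi(x_1+\dots+x_r)\le r\sum_i\phi(x_i)$. Applying this to a spanner shows that every nonempty finite set $\mathcal B\subset\mathbb R^r$ satisfies

$$\mathbb E\max_{b\in\mathcal B}\phi(\beta\langle\xi,b\rangle)\le r^2\max_{b\in\mathcal B}\mathbb E\,\phi(\beta\langle\xi,b\rangle).\tag{3.4}$$

### 3.4 Counting the Exceptions

Define the *influence* of node $w$ as $\Psi_w=\mathbb E\,\phi(\beta\ell_w)$. For a nonempty set $D\subseteq\operatorname{supp}z$, put

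$$\rho(s)=\max_{w\in D}|\ell_w(s)|,\qquad R(s)=\max_{M\text{ within }D}|Y_M(s)|,\qquad\Sigma=\mathbb E\,\phi(\beta R).$$

Let $\kappa=1/(96r^2)$. Call a seed *heavy* if $\beta_s<1$ or $K\rho(s)>\kappa$, and let $H$ be the set of heavy seeds.

Splitting an exchange $M$ within $D$ according to the signs of $\ell_e(s)$ shows that $\sum_{e\in M}|\ell_e|\le2R$. By (3.3),

$$|X_M-Y_M|\le2K\rho\sum_{e\in M}|\ell_e|\le4K\rho R\qquad\text{outside }H.\tag{3.5}$$

The next lemma is the main step. It bounds the combined effect of the nodes in $D$ in terms of the influence of a single one, however many there are.

**Lemma 3.2.** *There is $L=O(K^2r^9\ln C)$ such that, if $\Psi_w\le\lambda$ for all $w\in D$, then both $\mu(H)$ and $\Sigma$ are at most $L(\lambda+1/C)$.*

*Proof.* **Heavy seeds are rare.** By (3.4), $\mathbb E\phi(\beta\rho)\le r^2\lambda$. When $K\beta\rho>\kappa$, the identity $x=\phi(x)(1+2/x)$ for $x>0$ gives

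$$1+K\beta\rho\le\frac{2K}{\kappa}\beta\rho\le\frac{6K^2}{\kappa^2}\phi(\beta\rho).$$

Every other heavy seed has $\beta<1$ and $1+K\beta\rho\le2$. Therefore

$$\mu(H)\le\Theta:=\mathbb E\bigl[\mathbf 1_H(1+K\beta\rho)\bigr]\le\frac{6K^2r^2\lambda}{\kappa^2}+\frac{2r}C.\tag{3.6}$$

**The gain from convexity.** By (3.4), some exchange $M$ within $D$ has $\mathbb E\phi(\beta Y_M)\ge\Sigma/r^2$. Write $X=X_M$ and $Y=Y_M$. Outside $H$, (3.2) and (3.5) give

$$e^X\ge1+Y+\phi(Y)-8K\rho R.$$

For $0\le q\le1$ we have $qR\le3\phi(q)+3\phi(R)$, as one sees by separating $R\le q$ from $R>q$. Taking $q=K\rho/\kappa$ yields

$$8K\rho R\le24\kappa\,\phi(R)+24K^2\phi(\rho)/\kappa.$$

On $H$ we use only $e^X\ge0\ge\beta Y+\phi(\beta Y)-2\beta Y^+$, where $Y^+=\max(Y,0)$.

Now take expectations, recalling that $\beta=1$ outside $H$. We have $\mathbb Ee^X\le1$ by (3.1), and $\mathbb E[\beta Y]\ge0$ by Lemma 3.1(c). Hence

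$$\frac{\Sigma}{r^2}\le24\kappa\Sigma+\frac{24K^2r^2\lambda}{\kappa}+\mu(H)+2\,\mathbb E[\mathbf 1_H\beta Y^+].\tag{3.7}$$

**The contribution of heavy seeds.** Let

$$W=\sum_{e\in M}\mathbb E[\beta|\ell_e|]\le2\,\mathbb E[\beta R]\le2(\Sigma+2).$$

By Lemma 3.1(a), the functionals $\beta_s\xi_s$ lie in the ball of radius $C$ in the space dual to $\|\cdot\|$. That space has dimension at most $r$. The usual volume argument covers the ball by at most $N=(3C^2)^r$ balls of radius $1/C$. Partition the seeds into at most $N$ classes accordingly.

Let $M_s\subseteq M$ consist of the swaps with $\beta\ell_e>0$ throughout the class of $s$. Put $G(s)=X_{M_s}(s)\ge0$. Applying (3.1) once per class gives $\mathbb Ee^G\le N$. Thus $\mu(G>\Lambda)\le C^{-2}$ for $\Lambda=\ln(NC^2)=O(r\ln C)$.

For a swap in $M_s$, (3.3) gives $\beta\ell_e\le(1+K\beta\rho)x_e$ at $s$. Any other swap of $M$ has $\beta\ell_e\le0$ somewhere in the class, so its value at $s$ is at most $(2/C)\,\mathbb E[\beta|\ell_e|]$. Consequently

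$$\beta Y^+\le(1+K\beta\rho)G+2W/C.$$

Where $G>\Lambda$, we use instead $\beta Y^+\le CW$, which follows from Lemma 3.1(a). Together these give

$$\mathbb E[\mathbf 1_H\beta Y^+]\le\Lambda\Theta+3W/C.$$

Substituting into (3.7),

$$\frac{\Sigma}{r^2}\le\Bigl(24\kappa+\frac{12}C\Bigr)\Sigma+\frac{24K^2r^2\lambda}\kappa+(1+2\Lambda)\Theta+\frac{24}C.$$

The coefficient of $\Sigma$ on the right is at most $1/(2r^2)$. The lemma now follows from (3.6). ∎

The centerpoint property turns this into a bound on the total influence.

**Lemma 3.3.** *If $m>0$ and $z(U\setminus D)\le m/(2r+2)$, then $\sum_{w\in D}z_w\Psi_w\le128r\Sigma$.*

*Proof.* Fix a seed, and let $j=\lceil m/(2r+2)\rceil$. By Lemma 3.1(b) and (d), $D$ contains at least $j$ nodes of each of three kinds: nodes of $B$, nodes of $A$ with $\ell\ge0$, and nodes of $A$ with $\ell\le0$.

Let $Z\subseteq D\cap B$ have at most $j$ nodes. Pairing $Z$ with nodes of the second kind gives $\sum_Z\ell_w\ge-R$. Pairing it with nodes of the third kind gives $\sum_Z\ell_w\le R$. If instead $Z\subseteq D\cap A$ has at most $j$ nodes, pairing it with nodes of $D\cap B$ now gives $|\sum_Z\ell_w|\le2R$.

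In particular, $|\ell_w|\le2R$ on $D$. Splitting by sign, the $j$ largest values of $|\ell_w|$ in $D\cap A$ sum to at most $4R$, and the same holds in $D\cap B$. On each side the weights $z_w$ are at most 1 and total at most $2m\le(4r+4)j$. Hence

$$\sum_{w\in D}z_w|\ell_w|\le2(4r+4)\cdot4R\le64rR.$$

If $R>0$, then $\phi(\beta\ell_w)\le\frac{|\ell_w|}{2R}\phi(2\beta R)\le\frac{2|\ell_w|}R\phi(\beta R)$. So $\sum_D z_w\phi(\beta\ell_w)\le128r\,\phi(\beta R)$, which also holds when $R=0$. Take expectations. ∎

It remains to bound the number of scales.

**Lemma 3.4.** *Let $\Gamma=(8C)^{K+1}$. For $u\in A$ and $v\in B$ in the support of $z$, we have $\Psi_v\le\Gamma(3+\Psi_u)$ and $\Psi_u\le\Gamma(3+\Psi_v)$.*

*Proof.* Put $\nu_w=\mathbb E[\beta|\ell_w|]$, so that $\nu_w-2\le\Psi_w\le\nu_w$. We show that $\nu_v\le\Gamma(1+\nu_u)$. The other bound follows by negating $\ell$ and exchanging the roles of $u$ and $v$.

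We may assume that $\nu_v>8C(1+\nu_u)$. By Lemma 3.1(c),

$$\mathbb E[\beta\ell_v^+]\ge(\nu_v-\nu_u)/2\ge\nu_v/4.$$

Since $\beta\ell_v\le C\nu_v$, the event $\beta\ell_v\ge\nu_v/8$ has probability at least $1/(8C)$. We always have $\beta\ell_u\le C\nu_u$. On this event, (3.3) therefore gives

$$x_{(u,v)}\ge\frac1K\ln\frac{\beta+K\nu_v/8}{\beta+KC\nu_u}\ge\frac1K\ln\frac{\nu_v}{8C(1+\nu_u)}.$$

By (3.1) for this single swap, the last expression is at most $\ln(8C)$. ∎

*Proof of Theorem 3.1.* Put

$$k=512rL,\qquad h=\lceil\log(4C\Gamma)\rceil,\qquad t=\lceil8(r+1)hk\rceil.$$

If $m\le(2r+2)hk$, then $|A\triangle J_0|\le4m\le t$, and we take $J=A$. Assume that $m$ is larger.

Let $\lambda_0$ be the largest influence in $\operatorname{supp}z$. Define

$$\lambda_i=2^{-i}\lambda_0,\qquad D_i=\{w\in\operatorname{supp}z:\Psi_w\le\lambda_i\}.$$

Suppose that $i<h$, $\lambda_i>1/C$ and $z(U\setminus D_i)\le ik$. Lemmas 3.2 and 3.3 give $\sum_{D_i}z_w\Psi_w\le256rL\lambda_i$. Every node of $D_i\setminus D_{i+1}$ has influence above $\lambda_i/2$, so these nodes have weight at most $k$. By induction, $z(U\setminus D_i)\le ik$ holds up to the first index with $i=h$ or $\lambda_i\le1/C$.

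If this index is $h$, then $D_h$ still meets both $A$ and $B$. Apply Lemma 3.4 to a node of influence $\lambda_0$ and a node of $D_h$ on the opposite side. This gives

$$4C\Gamma\lambda_h\le\lambda_0\le\Gamma(3+\lambda_h),$$

so again $\lambda_h\le1/C$. In either case we obtain a set $D$ with all influences at most $1/C$ and with $z(U\setminus D)\le hk$.

Pair $A\setminus J_0$ with $J_0\setminus A$ arbitrarily, and discard the swaps that have a node outside $D$. By Lemma 3.1(b), at most $hk$ swaps are discarded. Let $M$ be the remaining exchange, and let $J=I_M\setminus\mathcal Q$. Then $|J\triangle J_0|\le2hk\le t$.

Outside $H$, (3.5) gives $X_M\ge-2R$. Also $\min(1,x)^2\le3\phi(x)$ for $x\ge0$. By Cauchy–Schwarz and Lemma 3.2,

$$\frac{P(I_M)}{P(I^*)}\ge1-\mu(H)-2\,\mathbb E\min(1,\beta R)\ge1-\frac{2L}C-2\sqrt{\frac{6L}C}.$$

Take $C=(c_0Kr/\varepsilon)^{10}$ for a large absolute constant $c_0$. Then $L/C\le\varepsilon^2/400$, and the ratio is at least $1-\varepsilon/2\ge2^{-\varepsilon}$. Since $|I_M|=|I^*|$, the cost exceeds $\mathrm{OPT}$ by at most $\varepsilon$. Finally, $h=O(K\log C)$, so $t=O(K^3r^{11}\log^2C)$. ∎

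### 3.5 Running Time and Low-Rank Mixtures

**Lemma 3.5.** *Given the table $F$ and the vectors $b_v$, BallMap uses $n^{t+O(r)}$ arithmetic operations. For fixed $r$ and $K$, this is $n^{O(\log^2(2/\varepsilon))}$.*

*Proof.* The rankings correspond to the open cells of the arrangement of the at most $n^2$ hyperplanes $\langle c,b_u-b_v\rangle=0$ with $b_u\ne b_v$. These cells can be listed in time $n^{O(r)}$ [7]. Each ranking has at most $n+1$ prefixes, and each prefix gives at most $(n+1)^t$ candidates. Evaluating $2^{-\mathcal L}$ for a candidate takes $O(n^2)$ operations. ∎

**Corollary 3.1.** *Fix $r$. Consider a mixture of any number of product distributions on $\{0,1\}^n$ whose matrix of Bernoulli parameters has rank at most $r$. For $0<\varepsilon\le1$, an assignment with at least $1-\varepsilon$ times the maximum probability can be found in time $n^{O(\log^2(2/\varepsilon))}$ times a polynomial in the input size.*

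*Proof.* Factor the matrix as $F(v\mid s)=\langle a_s,b_v\rangle$. The link $\psi(\tau)=\min(1,\max(0,\tau))$ has $1/\theta'=\tau(1-\tau)$, so it is 1-regular. The proof of Theorem 3.1 never uses that seeds are nodes. It uses only that the cost is $-\log P(I)$ plus a function of $|I|$. Run BallMap with $\mathcal Q=\emptyset$ and cost $-\log P(I)$. ∎

## 4 Lower-Bound Instances

### 4.1 Setup

Both constructions use linear decay in the plane, $\mathcal Q=\emptyset$, and a uniform prior on a designated set of seeds. Write

$$Z(I)=2^{-\mathcal L(I)}=\sum_sZ_s(I),\qquad Z_s(I)=p(s)(1-\gamma)^{2|I|}P(I\mid s).$$

We have $Z_s(I)=0$ unless $s\in I$. When $\gamma=1/2$, adding a node at distance $\delta\in(0,1)$ from $s$ multiplies $Z_s$ by

$$f=\frac{1-\delta}{4\delta}.$$

This factor exceeds 1 exactly when $\delta<1/5$.

### 4.2 The Center Cannot Be Restricted to Nodes

**Theorem 4.1.** *There are arbitrarily large planar instances with linear decay and the following property. Sort the nodes by distance from any node, breaking ties arbitrarily. Every set within $\sqrt n$ changes of an initial segment costs at least $\mathrm{OPT}+(1/3-o(1))\log n$. In particular, so does the output of GraphMap.*

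*Proof.* Let $\gamma=1/2$, and let $e_1,\dots,e_N$ be equally spaced unit vectors, with $N$ large and even. For each $i$, place

- a seed $s_i$ at $e_i/20$,
- a cluster $V_i^+$ of $2k$ nodes at $-3e_i/20$, and
- a cluster $V_i^-$ of $2k$ nodes at $(1/4-N^{-4})e_i$.

If $\alpha$ is the angle between $e_i$ and $e_j$, the squared distances from $s_j$ to $V_i^+$ and $V_i^-$ are, respectively,

$$\tfrac1{25}-\tfrac3{200}(1-\cos\alpha)\qquad\text{and}\qquad\bigl(\tfrac15-N^{-4}\bigr)^2+\tfrac1{10}\bigl(\tfrac14-N^{-4}\bigr)(1-\cos\alpha).$$

So there is a constant $c_1>0$ such that each seed $s_j$ with $j\ne i$ has $\ln f\ge c_1N^{-2}$ on $V_i^+$ and $\ln f\le-c_1N^{-2}$ on $V_i^-$. For $s_i$ itself, these values are $0$ and $O(N^{-4})$. Take $k=\lceil N^2\ln N/c_1\rceil$. Then $n=\Theta(N^3\log N)$ and $k\ge\sqrt n$.

Let $I_0$ consist of the seeds and all clusters $V_i^+$. By symmetry, $Z_s(I_0)$ has the same value $\zeta>0$ for every seed, so $Z(I_0)=N\zeta$. The only changes to $I_0$ that help $s_j$ are additions from $V_j^-$, and together they gain a factor of at most 2.

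Suppose that $I$ contains $k$ nodes of some $V_i^-$ or misses $k$ nodes of some $V_i^+$. Then $Z_{s_i}(I)\le2\zeta$, and $Z_{s_j}(I)\le2\zeta/N$ for all $j\ne i$. So $Z(I)\le4\zeta$, and $I$ loses at least $\log N-2$ bits.

From every node, some minus cluster is strictly nearer than some plus cluster. From $s_i$, compare $V_i^-$ with $V_i^+$. From a minus cluster, the claim is immediate. From $V_i^+$, one minus cluster is within distance $1/10$, while the opposite plus cluster is at distance $3/10$.

Every initial segment therefore contains a whole minus cluster or misses a whole plus cluster. After at most $k$ changes, the preceding bound still applies. ∎

### 4.3 The Number of Exceptions Must Grow

**Theorem 4.2.** *There is a constant $c_2>0$ such that, for each integer $t\ge1$, some planar instance with linear decay and $8t+8$ nodes has the following property. Every set within $t$ changes of a ball costs at least $\mathrm{OPT}+c_2\,100^{-t}$.*

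*Proof.* Put two seeds at $s_\pm=(\pm1/20,0)$. All other nodes lie on the circle of radius $\sqrt{15}/20$ about the origin. A point of this circle with first coordinate $x$ has squared distance $1/25\mp x/10$ from $s_\pm$. With $\ell=25x/16$, Taylor expansion gives

$$\ln f=\pm\ell+\tfrac7{10}\ell^2+O(|\ell|^3).$$

Let $\sigma_0$ be a small absolute constant. Place *good* nodes on the upper semicircle at $\ell=\pm\sigma_010^{-j}$ for $0\le j\le t$. Place $3t+2$ *bad* nodes at the top of the circle and another $3t+2$ at the bottom.

Set $\varepsilon_0=\sigma_0^2\,100^{-t}/30$ and $\eta=\varepsilon_0/(2t+2)$. Choose $\gamma$ so that $(1-\gamma)^2=e^{-\eta}/4$. This multiplies every factor $f$ by $e^{-\eta}$.

Let $I_0$ consist of the seeds and the good nodes. By symmetry, the two seeds contribute equally to $Z(I_0)$. We claim that $Z(I)\le e^{-\varepsilon_0}Z(I_0)$ in each of the following cases.

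- **$I$ omits a seed.** That seed's term vanishes, and the other grows by a factor of at most $e^{O(\sigma_0)}$. The ratio is at most $3/4$.
- **$I$ contains both seeds but omits good nodes.** Let $\sigma$ be the largest omitted value of $|\ell|$. The omitted values sum to at most $10\sigma/9$ in absolute value. Since $\cosh x\le e^{x^2/2}$, the ratio is at most
$$e^{\varepsilon_0}\cosh(10\sigma/9)\,e^{-0.7\sigma^2+O(\sigma^3)}\le e^{\varepsilon_0-\sigma^2/15}\le e^{-\varepsilon_0}.$$
- **$I$ contains $I_0$ and at least $2t+2$ bad nodes.** Each bad node contributes a factor $e^{-\eta}$.

Now consider any ball. If it has no good node on one side of the vertical axis, then a good node is still missing after $t$ changes.

Otherwise, choose one of its good nodes from each side. The disc with the same center that just reaches both meets the circle in a connected arc. This arc contains the top or the bottom point. By genericity, that entire bad cluster precedes the farther good node in the ranking. At least $2t+2$ bad nodes remain after $t$ changes.

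So one of the three cases always applies, and the loss is at least $\varepsilon_0$ bits. ∎

## 5 Related Work

The closest work is that of Adhikari et al. [1], who introduced GraphStateInf and GraphMap. Their bound of $\log n$ is the best published guarantee we know of for the geographic instances considered here. The failure model comes from Agarwal et al. [2]. Rodríguez et al. [14] add connectivity queries. They make the disaster scenario part of the description instead of averaging over it.

Maximizing $P(I)$ is maximum a posteriori inference in a naive Bayes model with the class summed out. De Campos [5] proves this NP-hard and gives a fully polynomial scheme for bounded treewidth and bounded numbers of states. Here that means a constant number of seeds. Conaty, Mauá and de Campos [4] prove the inapproximability quoted in Section 1, together with a linear-factor upper bound. Lee et al. [10] study the related continuous problem of finding the mode of a kernel density estimate.

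If the *log-odds* matrix has constant rank, then at each size $P(I)$ is a convex function of a few linear forms. Some prefix is then exactly optimal, by the theory of convex combinatorial optimization [12]. Our enumeration of rankings comes from that theory. Its hypothesis does not apply to the laws of Section 2.3 or to low-rank *probability* matrices, and Theorem 4.2 shows that its conclusion fails in our setting.

Two ingredients of the proof adapt familiar ideas. The weights $\beta$ resemble Maronna's robust scatter estimators [11] and the outlier removal of Dunagan and Vempala [6]. Their analysis is a total sensitivity bound in the sense of Langberg and Schulman [9]. Inequality (3.1) has the form of the central condition in learning theory [15], where it is likewise used to control fluctuations by means.

## 6 Conclusions

Under regular Euclidean decay in fixed dimension, some nearly optimal failure map is a ball with a few exceptions, even after the source has been averaged out. This replaces the additive $\log n$ guarantee by an arbitrarily small constant in polynomial time.

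Three questions remain. The worst-case number of exceptions lies between the orders $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$, and we do not know its exact growth. BallMap finds the exceptions by exhaustive search, so a scheme whose exponent does not depend on $\varepsilon$ would need a new idea. Finally, Manhattan and road distances do not fit the bounded-rank representation used here, and we leave their approximability open.
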